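\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Ei}{Ei}
\newcommand{\eps}{\varepsilon}

\title{On the Learning Curves of a ReLU Classifier: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few nonlinear networks have training dynamics that can be solved exactly.
Tachet des Combes et al.\ found one: a ReLU classifier with one hidden layer,
trained with the cross-entropy on two classes of one vector each. Their main
theorem gives its confidence as a function of time. Its proof follows
individual weights along three families of hyperbolas, and the sigmoidal shape
is read from plots. We give a proof with no case distinction. A sign argument
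decouples the classes, and two applications of the product rule then give the
formula, for every width and every admissible initialization. The shape of the
curve follows from the convexity of one elementary function. The same
computation also solves the dynamics of the hinge loss.
\end{abstract}

\section{Introduction}

A network started from small weights often learns little at first, then
improves quickly, then levels off. \citet{saxe} explained this for linear
networks and the square loss. \citet{tachet} did so for a ReLU classifier and
the cross-entropy. Their main result, Theorem~3.2, says that the confidence on
a class made of one vector $x_k$, with frequency $p_k$, is
$\sigma(U(\|x_k\|p_kt))$ for an explicit function $U$, and that this curve is
sigmoidal. We reprove it from the training equations, guided by three
questions:
\begin{center}
\textit{Why do the two classes never interfere?}\\
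\textit{How much of the network must be tracked to find its output?}\\
\textit{When does learning speed up, and when does it slow down?}
\end{center}

\paragraph{Independent modes} While the output weight of a neuron has the
right sign, its activation pattern cannot change. While the pattern is
unchanged, that weight moves away from zero. Both properties therefore last
forever.

\paragraph{Learning dynamics} We track two numbers per class: the margin and a
squared norm of the weights. They obey a closed system, as \citet{catapult}
observed for a linear network with the square loss. The system does not depend
on the width, the label, or which layer is larger. This is what removes the
cases and the hyperbolic coordinates of the original proof.

\paragraph{Sigmoidal shape} The confidence accelerates exactly when a certain
convex function of the margin is negative. There is thus at most one phase of
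acceleration, and for small initial weights it begins at time zero.

\section{Setup and notations}

We work in the setting of \citet{tachet}. For $k\in\{1,2\}$, the class $D_k$
consists of copies of a vector $x_k\in\mathbb R^d$ and makes up a fraction
$p_k>0$ of the data. Its label is $\eps_k$, with $\eps_1=1$ and $\eps_2=-1$.
The index $l$ always denotes the class other than $k$. Neuron
$i\in\{1,\dots,h\}$ has a row vector of input weights $w^i$ and an output
weight $z^i$. With $\sigma(v)=1/(1+e^{-v})$, the margin and the confidence on
class $k$ are
\[
u_k=\eps_k\sum_{i=1}^h z^i\,(w^ix_k)_+\,,\qquad
P_t(x_k\in D_k)=\sigma(u_k(t)).
\]
A subscript $0$ marks an initial value. The neurons are partitioned into
nonempty sets $\mathcal I_1,\mathcal I_2$, and the hypotheses are the original
ones:
\begin{itemize}
\item[(H1)] $x_1$ and $x_2$ are nonzero, and $x_1^Tx_2\le0$.
\item[(H2)] $w^i_0x_k>0\ge w^i_0x_l$ for $i\in\mathcal I_k$.
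\item[(H3)] $\eps_kz^i_0>0$ for $i\in\mathcal I_k$.
\end{itemize}
As in the original theorem, the learning rate is infinitesimal. Training is
the gradient flow of the mean cross-entropy $\sum_kp_k\log(1+e^{-u_k})$:
\begin{equation}\label{flow}
(w^i)'=z^i\sum_{k}\eps_k\,g_k\,\chi^i_k\,x_k^T,\qquad
(z^i)'=\sum_k\eps_k\,g_k\,(w^ix_k)_+\,,\qquad
g_k=\frac{p_k}{1+e^{u_k}}\,,
\end{equation}
where $\chi^i_k$ is $1$ if $w^ix_k>0$ and $0$ otherwise. A \emph{trajectory}
is a locally absolutely continuous curve on $[0,\infty)$ that satisfies
\eqref{flow} almost everywhere. Our proofs apply to any trajectory. For
completeness, Appendix~\ref{app} checks that there is exactly one, and that it
is the limit of stochastic gradient descent.

\section{Learning dynamics for the cross-entropy}

\subsection{Independent modes}

\begin{lemma}\label{modes}
Under (H1--3), the inequalities in (H2) and (H3) hold at all times $t\ge0$.
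\end{lemma}

\begin{proof}
Fix $i\in\mathcal I_k$, put $\zeta=\eps_kz^i$, and let $T$ be the first zero
of $\zeta$, with $T=\infty$ if there is none. By \eqref{flow},
\[
(w^i)'=\zeta\,\bigl(g_k\chi^i_k\,x_k-g_l\chi^i_l\,x_l\bigr)^T .
\]
By (H1), $w^ix_k$ is nondecreasing and $w^ix_l$ is nonincreasing on $[0,T)$,
so (H2) persists there. Hence $\zeta'=g_k\,w^ix_k\ge0$ on $[0,T)$. This gives
$\zeta\ge\zeta_0>0$ on $[0,T)$, and $T=\infty$ by continuity.
\end{proof}

\subsection{The learning curve}

Fix a class $k$ and write $r=\|x_k\|$, $p=p_k$, $g=g_k$, $u=u_k$ and
$P(t)=P_t(x_k\in D_k)$. Gather the neurons of that class into two vectors, and
let $K$ measure their size:
\[
a=r^{-1/2}\,(w^ix_k)_{i\in\mathcal I_k},\qquad
b=r^{1/2}\,(\eps_kz^i)_{i\in\mathcal I_k},\qquad
K=\tfrac12\bigl(\|a\|^2+\|b\|^2\bigr).
\]
Since $K_0\ge a_0^Tb_0=u_0>0$, we may set
\[
\kappa=\sqrt{K_0^2-u_0^2}\,,\qquad
F(v)=\frac12\int_{u_0}^{v}\frac{1+e^s}{\sqrt{s^2+\kappa^2}}\,ds .
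\]
The integrand is positive and tends to infinity, so $F$ is an increasing
bijection from $[u_0,\infty)$ to $[0,\infty)$. Let $U$ be its inverse.

\begin{theorem}\label{main}
Under (H1--3), for any width $h$ and for each class $k$:
\begin{enumerate}
\item[(i)] $P_t(x_k\in D_k)=\sigma\bigl(U(\|x_k\|\,p_k\,t)\bigr)$ for all
$t\ge0$. In particular, $P$ increases to $1$.
\item[(ii)] There are times $0\le t_-\le t_+<\infty$ such that $P$ is strictly
convex between them and strictly concave before and after. If $2K_0^2\le u_0$,
then $0=t_-<t_+$: the curve is convex and then concave.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{modes}, $u=a^Tb$, and \eqref{flow} gives
\begin{equation}\label{ab}
a'=rg\,b,\qquad b'=rg\,a .
\end{equation}
The right-hand sides are continuous, so these equations hold at every $t$. By
the product rule,
\begin{equation}\label{pair}
u'=2rg\,K,\qquad K'=2rg\,u .
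\end{equation}
Thus $u$ increases and $KK'=uu'$, so that $K=\sqrt{u^2+\kappa^2}$. The first
equation becomes
\begin{equation}\label{scalar}
u'=2rp\,\frac{\sqrt{u^2+\kappa^2}}{1+e^u}\,,
\end{equation}
which says that $F(u(t))$ has derivative $rp$. Hence $u(t)=U(rpt)$.

(ii) By \eqref{scalar}, $P'=2rp\,e^u(1+e^u)^{-3}\sqrt{u^2+\kappa^2}$. Its
logarithmic derivative is
\[
\frac{P''}{P'}
=\Bigl(1-\frac{3e^u}{1+e^u}+\frac{u}{u^2+\kappa^2}\Bigr)u'
=-\frac{H(u)\,u'}{(1+e^u)(u^2+\kappa^2)}\,,
\]
where $H(v)=(2e^v-1)(v^2+\kappa^2)-v(1+e^v)$. So $P''$ has the sign of
$-H(u)$. Now $H(v)\to\infty$ as $v\to\infty$, and
\[
H''(v)=e^v\,(2v^2+7v+2+2\kappa^2)-2>0\qquad\text{for }v>0 .
\]
On $(0,\infty)$, therefore, $H$ has at most two zeros, and the set where it is
negative is a bounded interval, possibly empty. As $u$ increases to infinity,
this gives $t_-$ and $t_+$. Finally,
$H(u_0)<(1+e^{u_0})(2K_0^2-u_0)$, so $P''(0)>0$ when $2K_0^2\le u_0$.
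\end{proof}

\paragraph{The original formulas} \citet{tachet} describe $U$ in two ways,
depending on the initialization. Both are ways of writing the integral $F$.

In their balanced case, $w^i_0x_k=r|z^i_0|$ for all $i\in\mathcal I_k$. Then
$a_0=b_0$ and $\kappa=0$. The exponential integral satisfies $\Ei'(v)=e^v/v$,
so
\begin{equation}\label{ei}
U(s)=(\log+\Ei)^{-1}\bigl(2s+\log u_0+\Ei(u_0)\bigr).
\end{equation}
In their unbalanced case, the class has one neuron $(w,z)$, and
$c=|y_0^2-r^2z_0^2|>0$, where $y=wx_k$. Then
$\kappa=\frac12|a_0^2-b_0^2|=c/(2r)$. Writing $u=\kappa\sinh\theta$ turns
$F(u)=rpt$ into the formula of their Appendix~A.3, with the class frequency
included:
\[
pt=\int_{\theta_0}^{\theta}\frac{1+e^{c\sinh(\phi)/(2r)}}{2r}\,d\phi,\qquad
\cosh\theta_0=\frac{K_0}{\kappa}=\frac{y_0^2+r^2z_0^2}{c}\,.
\]
Theorem~\ref{main} also covers unbalanced networks with several neurons per
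class, for which they derive no formula.

\paragraph{Interpretation} The original statement calls the curves sigmoidal
and refers to a figure. Part (ii) makes this precise. Multiplying all initial
weights by $\eta>0$ multiplies both $u_0$ and $K_0$ by $\eta^2$. So every
admissible initialization, once scaled down enough, satisfies $2K_0^2\le u_0$
and gives an S-shaped curve.

For balanced weights no smallness is needed, provided the curve is continued
backwards. Formula \eqref{ei} defines $U$ on all of $\mathbb R$, with range
$(0,\infty)$, and the computation in (ii) applies there. As $H(0)=0$ and
$H'(0)=-2$, the function $H$ has exactly one positive zero. Up to a shift and a
rescaling of time, every balanced learning curve is thus a tail of one fixed
S-shaped curve that rises from $1/2$ to $1$.

The other shapes allowed by (ii) do occur, so the word ``sigmoidal'' cannot
mean ``convex and then concave on $t\ge0$'' for every initialization. If
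$u_0\ge1$, the curve is concave throughout, because
$H(v)\ge v(e^v-2)>0$ for $v\ge1$. If $\kappa=1/2$ and $u_0$ is small, then
$0<t_-<t_+$, because $H(0)=1/4$ and $H(1/2)=(\sqrt e-2)/2<0$.

The two quantitative consequences drawn by \citet{tachet} also follow from
$F$. They prove them for $\kappa=0$; no such restriction is needed.

\begin{corollary}
Under (H1--3), $u(t)\le2\log\bigl((1+\kappa)\,rpt+e^{u_0/2}\bigr)$. Moreover,
if $t_k^*$ is the time at which the confidence on $D_k$ reaches $1-\delta$,
then
\[
\lim_{\delta\to0}\frac{t_2^*}{t_1^*}=\frac{\|x_1\|\,p_1}{\|x_2\|\,p_2}\,.
\]
\end{corollary}

\begin{proof}
For $s\ge0$ we have $\sqrt{s^2+\kappa^2}\le s+\kappa\le(1+\kappa)e^{s/2}$.
Hence $rpt=F(u)\ge(e^{u/2}-e^{u_0/2})/(1+\kappa)$, which is the bound. Next,
let $F_k$ be the function $F$ of class $k$. For small $\delta$,
$\|x_k\|p_kt_k^*=F_k(\log\frac{1-\delta}{\delta})$. Since $F_2'/F_1'\to1$ at
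infinity, l'H\^opital's rule gives $F_2/F_1\to1$.
\end{proof}

\section{On the hinge loss}

For the hinge loss $\sum_kp_k\max(0,1-u_k)$, the flow is \eqref{flow} with
$g_k=p_k$ when $u_k<1$ and $g_k=0$ otherwise.

\begin{theorem}
Assume (H1--3) and $u_0<1$. Along any trajectory of the hinge loss,
\[
u(t)=\min\bigl(1,\;u_0\cosh(2rpt)+K_0\sinh(2rpt)\bigr).
\]
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{modes} uses only $g_1,g_2\ge0$, so \eqref{pair} still
holds almost everywhere. Until $u$ reaches $1$ we have $g=p$, and this linear
system has the stated solution. Afterwards $u\ge1$, because $u$ is
nondecreasing. Then $g=0$ and $u$ stays at $1$.
\end{proof}

Taking $K_0=u_0$, or $(u_0,K_0)=\kappa(\sinh\theta_0,\cosh\theta_0)$, gives
the two formulas in Theorem~5.1 of \citet{tachet}.

\section{Related work}

The model and its solution are due to \citet{tachet}, who build on the
conserved quantities and hyperbolic coordinates of \citet{saxe}. Theirs is the
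only earlier proof of the theorem that we know. Table~\ref{cmp} compares the
two arguments. The sign observation in Lemma~\ref{modes} is also theirs. They
use it in an induction over discrete updates, and state that the conclusion
extends to continuous time.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Step & \citet{tachet} & This proof\\
\midrule
Decoupling & discrete induction (App.~A.1) & Lemma~\ref{modes}, on the flow\\
\midrule
Balanced neuron & degenerate hyperbola (Sec.~3.2) & \\
First layer larger & hyperbolic coordinates (App.~A.3) & \\
Second layer larger & a second set of coordinates (App.~A.3) &
  all six at once,\\
Second class & mirrored system (App.~A.3) & by \eqref{pair}\\
Class frequencies & sampling argument (Sec.~3.2) & \\
Width $h>2$ & summation, balanced case only (App.~A.4) & \\
\midrule
Shape & plots & $H''>0$\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}\label{cmp}
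\end{table}

Data satisfying (H1) were later studied under the name of orthogonal
separability. \citet{phuong} determine the limit of training on such data.
\citet{minrelu} show that the cones described by (H2) trap the neurons. They
take the constancy of the output signs from a balanced initialization, as in
\citet{boursier}. Lemma~\ref{modes} needs no balance.

The algebra behind \eqref{pair} is known for linear networks with the square
loss, and we do not claim it. Up to a constant factor, $K$ is the neural
tangent kernel at $x_k$. \citet[Section~2.1]{catapult} show that the output and
the kernel form a closed system under gradient descent on one example; see also
\citet{wang}. For a single neuron, the square root in \eqref{scalar} appears in
\citet[Section~3.1]{minlin} and in \citet{kunin}, where it comes from the
conserved imbalance of that neuron. For any width, \citet{xu} and
\citet[Appendix~H]{nam} solve for all the weights in terms of the sum and the
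difference of the two layers. Our $\kappa^2$ is, up to normalization, the
product $PQ$ of \citet{xu}. Their method could be adapted to \eqref{ab}, but
the learning curve does not require solving for the weights. What we add is the
observation that \eqref{pair} replaces the whole case analysis for the ReLU
classifier, together with the convexity argument for the shape.

\section{Discussion}

The formula for the learning curve rests on two facts. The signs in (H2--3)
reinforce one another, and the margin and the kernel of a class form a closed
system. The loss enters only through the common factor $g$ in \eqref{pair}. It
sets the speed at which $(u,K)$ moves but not its path, which is why one
computation serves both losses.

We have kept the strong assumption of one vector per class. With several
vectors, each has its own factor $g$, and two numbers no longer describe a
class in general. With more than two classes, the softmax couples the modes;
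\citet{garrod} study that difficulty for linear networks.

\appendix
\section{The continuous-time model}\label{app}

This appendix justifies the model \eqref{flow}, which the original paper takes
as given. The proof of Theorem~\ref{main} does not use it.

\subsection{Existence and uniqueness}

For each class, regard \eqref{ab} with $g=p\,\sigma(-a^Tb)$ as an autonomous
system. Its vector field is smooth and grows at most linearly, so it has a
unique solution on $[0,\infty)$. With $\tau=r\int_0^tg\ge0$, that solution
satisfies
\[
a=a_0\cosh\tau+b_0\sinh\tau,\qquad b=b_0\cosh\tau+a_0\sinh\tau .
\]
Thus $a\ge a_0$ and $b\ge b_0$ coordinatewise. For $i\in\mathcal I_k$, put
\begin{equation}\label{lift}
w^i=w^i_0+r^{-3/2}(a^i-a^i_0)\,x_k^T,\qquad z^i=\eps_k\,r^{-1/2}\,b^i .
\end{equation}
By (H1), these weights satisfy the inequalities in (H2--3) at all times.
Differentiating \eqref{lift} then gives \eqref{flow}, so a trajectory exists.
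Conversely, by Lemma~\ref{modes}, any trajectory satisfies \eqref{ab} and moves
$w^i$ only along $x_k^T$ for $i\in\mathcal I_k$. It is therefore given by
\eqref{lift}.

\subsection{The limit of stochastic gradient descent}

Draw a sequence of independent uniform samples from the data, and run
stochastic gradient descent on it with learning rate $\alpha$. Suppose that the
inequalities in (H2--3) hold before a step on $x_k$. That step does not change
the neurons of $\mathcal I_l$. For $i\in\mathcal I_k$, it adds
$\alpha\sigma(-u)\,\eps_kz^i\,x_k^T$ to $w^i$ and $\alpha\sigma(-u)\,w^ix_k$ to
$\eps_kz^i$. By (H1), the inequalities hold after the step as well, and hence
after every step. Relation \eqref{lift} is also preserved, and the step reads
\[
(a,b)\;\longmapsto\;(a,b)+\alpha\,r\,\sigma(-a^Tb)\,(b,a).
\]
This is an Euler step of size $\alpha/p_k$ for \eqref{ab}.

Let $n_k$ be the number of draws of $x_k$ among the first
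$\lfloor t/\alpha\rfloor$. By the strong law of large numbers,
$n_k\alpha/p_k\to t$ almost surely as $\alpha\to0$. For a smooth vector field,
Euler's method converges uniformly on any compact time interval on which the
solution exists. So the weights after $\lfloor t/\alpha\rfloor$ steps converge
almost surely to the trajectory of \eqref{flow} at time $t$.

\end{document}
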